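# A Short Convergence Proof for Fast and Scalable Semi-Supervised Multi-View Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Ling, Bao, Song and Shi for their multi-view clustering algorithm FSSMSC. The usual analysis of such an algorithm bounds the increase of the augmented Lagrangian caused by the multiplier and offsets it by the decrease in another block. The proof given here has no such balancing step. Along the iterates, the augmented Lagrangian equals the objective plus a weighted square. This identity gives the lower bound at once, and expanding the square gives the descent, because the cross term is nonnegative. The required Lipschitz constants come from compactness. The argument proves the whole theorem under weaker hypotheses: the condition $\lambda>L_h+2+2L_h^2$ becomes $\lambda>L_h$, and both step-size ranges are doubled.

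## 1 Introduction

Multi-view subspace clustering groups data that are described by several sets of features. On large datasets it is usually carried out with an anchor graph, which links each data point to a few landmarks. Ling, Bao, Song and Shi [1] proposed a semi-supervised method of this kind, FSSMSC, which learns the anchor graph together with an embedding of the landmarks. Their model is nonconvex, and they solve it by a variant of the Alternating Direction Method of Multipliers (ADMM).

The main theorem of [1] states that the augmented Lagrangian is bounded below, that it decreases sufficiently, and that the increments of four of the variables tend to zero. Its proof uses eleven auxiliary lemmas. Some estimate the derivatives of a trace ratio term by term. Others follow the standard analysis of nonconvex ADMM [2–4], in which the multiplier update raises the Lagrangian and a large penalty parameter compensates for the rise.

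We avoid both parts of that work. Let $F$ be the objective, $H$ the Gram matrix of the landmarks, $Z$ the anchor graph and $B$ its ADMM copy. After the first iteration, the augmented Lagrangian equals

$$
F+\tfrac12\langle B-Z,\;(\lambda I-H)(B-Z)\rangle .
$$

The updates of $B$ and of the multiplier, taken together, leave $F$ unchanged and shrink the second term. So the algorithm is a block descent method for a function that is evidently bounded below.

This paper makes three contributions.

- We obtain the lower bound and the descent in $B$ from this one identity. The descent rests on the fact that $H(\lambda I-H)$ is positive semidefinite.
- We replace the derivative estimates of [1] by the boundedness of a continuous Hessian on a compact set. The only auxiliary lemma left is the textbook inequality for a projected gradient step, whose proof is included.
- We obtain wider parameter ranges, and a descent inequality that also controls the increments of $Z$.

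**Notations.** We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, and $\|\cdot\|$ is the associated Frobenius or Euclidean norm. For a positive definite matrix $K$, we put $\|Y\|_K^2=\langle Y,KY\rangle$. The symbol $\succeq$ denotes the semidefinite order, while $\le$ between arrays is entrywise. The vector $\mathbf 1$ has all entries equal to one. The indicator $\ell_{\mathcal S}$ is $0$ on $\mathcal S$ and $+\infty$ elsewhere, and $\Pi_{\mathcal S}$ is the projection onto a closed convex set $\mathcal S$.

## 2 Related Work

### 2.1 Nonconvex ADMM

Hong, Luo and Razaviyayn [2] and Li and Pong [3] used the augmented Lagrangian as a descent function for nonconvex ADMM. Wang, Yin and Zeng [4] extended the method to several coupled blocks. These analyses identify the multiplier with the negative gradient of the smooth term, bound its increments by primal increments, and absorb the resulting loss. For a convex smooth term with an $L_h$-Lipschitz gradient, the condition in [2] reads $\lambda>\sqrt2\,L_h$.

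An example in [4, Section 1.2] substitutes the multiplier into the Lagrangian and reads ADMM as coordinate descent. Yu and Huang [5] use this substitution to bound the Lagrangian of a least-squares problem from below, and they prove descent for $\lambda>\sqrt2\,L_h$.

We borrow the formula for the multiplier and its substitution from this line of work. We then use the resulting identity for the descent as well as for the lower bound.

### 2.2 Surrogate Functions and Envelopes

The function displayed in the introduction has the form of the surrogate functional of Daubechies, Defrise and De Mol [6]. Patrinos, Stella and Bemporad [7] introduced the related Douglas–Rachford envelope for convex problems. For a quadratic smooth term, the product $H(\lambda I-H)$ appears, up to positive factors, in their proof that the envelope is convex.

The closest work is that of Themelis and Patrinos [8, Theorem 4.1]. They prove sufficient decrease of the envelope for nonconvex two-block problems, and their condition is $\lambda>L_h$ when the smooth term is convex. This threshold is therefore theirs. Their envelope minimizes exactly over the nonsmooth block, and their proof uses a refined lower bound for smooth functions.

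In this paper the nonconvex part consists of three blocks, two of which receive a single gradient step. We work with the Lagrangian directly and need neither the envelope nor the refined bound.

## 3 Methodology

This section recalls the model and the algorithm of [1] and then states the results.

### 3.1 The Optimization Model

There are $n$ data points, $m$ landmarks and $c\le m$ clusters. For each view $v=1,\dots,V$, the data form a matrix $X^{(v)}\in\mathbb R^{d_v\times n}$ and the landmarks form a matrix $U^{(v)}\in\mathbb R^{d_v\times m}$. The first $n_\ell$ points carry labels. Their must-link and cannot-link graphs have Laplacians $L_M,L_C\succeq0$.

The unknowns are the embedding $A$, the anchor graph $Z$ and a degree vector $q$. They range over the compact set $\mathcal S=\mathcal S_0\times\mathcal S_1\times\mathcal S_2$, where

$$
\begin{aligned}
\mathcal S_0&=\{A\in\mathbb R^{c\times m}:AA^\top=I\},\\
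\mathcal S_1&=\{Z\in\mathbb R^{m\times n}:0\le Z\le m_Z\},\\
\mathcal S_2&=\{q\in\mathbb R^m:\epsilon_q\le q\le C_q\}.
\end{aligned}
$$

Let $Z_\ell$ consist of the first $n_\ell$ columns of $Z$, and let $D_q=\operatorname{diag}(q)$. Define

$$
h(Z)=\frac12\sum_{v=1}^V\|X^{(v)}-U^{(v)}Z\|^2
$$

and

$$
\begin{aligned}
f(A,Z,q)={}&\lambda_Z\sum_{i,j}Z_{ij}+\frac{\lambda_0}{2}\|q-ZZ^\top\mathbf 1\|^2\\
&+\beta\,\frac{\operatorname{Tr}\big(A(I-D_q^{-1/2}ZZ^\top D_q^{-1/2})A^\top\big)+\lambda_M\operatorname{Tr}(AZ_\ell L_MZ_\ell^\top A^\top)}{\operatorname{Tr}(AZ_\ell L_CZ_\ell^\top A^\top)+\epsilon}.
\end{aligned}
$$

All scalar parameters are positive, and $\epsilon_q\le C_q$. On $\mathcal S_1$ the sum $\sum_{i,j}Z_{ij}$ equals the $\ell_1$-norm of $Z$. The model is

$$
\min_{(A,Z,q)\in\mathcal S}\;F(A,Z,q):=f(A,Z,q)+h(Z).
$$

The denominator in $f$ is at least $\epsilon$, because $L_C\succeq0$. Hence **$f$ is smooth on the open set $\{q>0\}$**, which contains $\mathcal S$. No other property of $f$ will be used.

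### 3.2 Numerical Algorithm

With a copy $B$ of $Z$, a multiplier $\Lambda$ and a penalty $\lambda>0$, the augmented Lagrangian is

$$
\mathcal L_\lambda(A,Z,q,B,\Lambda)=f(A,Z,q)+\ell_{\mathcal S}(A,Z,q)+h(B)+\langle\Lambda,B-Z\rangle+\frac\lambda2\|B-Z\|^2 .
$$

The algorithm starts from $A^0=0$, $\Lambda^0=0$, a ridge regression estimate $B^0$, a thresholded version $Z^0\in\mathcal S_1$ of $B^0$, and $q^0=Z^0(Z^0)^\top\mathbf 1$. As is implicit in [1], we take $q^0>0$, since otherwise the first step is undefined.

Given step sizes $\eta_z,\eta_q>0$, the iteration analyzed in [1] is

$$
\begin{aligned}
A^{k+1}&\in\operatorname*{argmin}_{A\in\mathcal S_0}f(A,Z^k,q^k),\\
Z^{k+1}&=\Pi_{\mathcal S_1}\big(Z^k-\eta_z\nabla P^{k+1}(Z^k)\big),\\
q^{k+1}&=\Pi_{\mathcal S_2}\big(q^k-\eta_q\nabla Q^{k+1}(q^k)\big),\\
B^{k+1}&=\operatorname*{argmin}_{B}\;h(B)+\langle\Lambda^k,B\rangle+\tfrac\lambda2\|B-Z^{k+1}\|^2,\\
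\Lambda^{k+1}&=\Lambda^k+\lambda(B^{k+1}-Z^{k+1}).
\end{aligned}
\tag{1}
$$

Here, up to additive constants, the two sub-problem objectives are

$$
P^{k+1}(Z)=f(A^{k+1},Z,q^k)-\langle\Lambda^k,Z\rangle+\tfrac\lambda2\|Z-B^k\|^2,\qquad
Q^{k+1}(q)=f(A^{k+1},Z^{k+1},q).
$$

### 3.3 Convergence Analysis

Write $\mathcal L^k=\mathcal L_\lambda(A^k,Z^k,q^k,B^k,\Lambda^k)$ for the iterates of (1).

**Lemma 1.** *There are constants $L_h,\hat L_Z,\hat L_q>0$, independent of $k$, such that $\nabla h$ is $L_h$-Lipschitz, $\nabla P^{k+1}$ is $\hat L_Z$-Lipschitz on $\mathcal S_1$, and $\nabla Q^{k+1}$ is $\hat L_q$-Lipschitz on $\mathcal S_2$.*

**Theorem 1.** *Let $L_h,\hat L_Z,\hat L_q$ be any positive constants that have the properties in Lemma 1 for all $k\ge1$. Suppose that $\lambda>L_h$, $\eta_z<2/\hat L_Z$ and $\eta_q<2/\hat L_q$. Then:*

*(1) For every $k\ge0$, we have $\mathcal L^k\ge\min_{\mathcal S}F>-\infty$.*

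*(2) For every $k\ge0$,*

$$
\mathcal L^k-\mathcal L^{k+1}\ge C\big(\|B^{k+1}-B^k\|^2+\|q^{k+1}-q^k\|^2+\|Z^{k+1}-Z^k\|^2\big),
$$

*where*

$$
C=\min\Big\{\frac{\lambda-L_h}{2},\ \frac1{\eta_q}-\frac{\hat L_q}{2},\ \frac1{\eta_z}-\frac{\hat L_Z}{2}\Big\}>0 .
$$

*(3) The increments $\|B^{k+1}-B^k\|$, $\|Z^{k+1}-Z^k\|$, $\|\Lambda^{k+1}-\Lambda^k\|$ and $\|q^{k+1}-q^k\|$ all tend to zero as $k\to\infty$.*

The theorem in [1] assumes $\lambda>L_h+2+2L_h^2$, $\eta_z<1/\hat L_Z$ and $\eta_q<1/\hat L_q$. Its conclusions are (1)–(3), without the $Z$-term in (2). It is therefore contained in Theorem 1. Appendix A proves both statements.

## 4 Comparison and Discussion

The algorithm is unchanged, so we compare proofs and report no experiments.

- **The multiplier.** In [1, 2, 4], a gain proportional to $\|B^{k+1}-B^k\|^2$ is weighed against the loss $\lambda^{-1}\|\Lambda^{k+1}-\Lambda^k\|^2$, and a separate estimate compares the two. In [8] the same loss appears and is partly offset by the refined lower bound. Here the two updates are handled by one expansion of a square, (A6), in which both terms are nonnegative. This is the main simplification over the general theory, and it uses the fact that $h$ is quadratic.
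- **The lower bound.** The argument in [1] combines a Laplacian inequality, a completion of the square and a smoothness inequality for $h$. Here the bound is read from the identity (A4), which also gives the descent.
- **The Lipschitz constants.** Three lemmas of explicit estimates in [1] are replaced by compactness. This gives no numerical values, but the theorem requires none, and any valid explicit constants may be used in it.
- **The increments of $Z$.** In [1] they are recovered from second differences of the multiplier. Here they are already part of the telescoping sum.

The index $k=0$ needs some care. The formula $\Lambda^k=-\nabla h(B^k)$ is stated in [1] for all $k$, but the initialization does not satisfy it in general. The theorem is unaffected, because $A^0\notin\mathcal S_0$ makes $\mathcal L^0=+\infty$. Like the original result, Theorem 1 concerns vanishing increments and does not assert that the whole sequence converges.

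## 5 Conclusion

The convergence theorem for FSSMSC follows from one identity for the augmented Lagrangian, the sign of one cross term, and the usual inequality for a projected gradient step. The proof needs no estimate of the trace ratio and no balance between primal descent and dual ascent. It applies equally to any $f$ that is twice continuously differentiable on $\{q>0\}$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

Put $H=\sum_{v=1}^V(U^{(v)})^\top U^{(v)}\succeq0$. Since $h$ is quadratic, all $B$ and $Z$ satisfy

$$
\nabla h(Z)-\nabla h(B)=H(Z-B),\qquad
h(Z)=h(B)+\langle\nabla h(B),Z-B\rangle+\tfrac12\langle Z-B,H(Z-B)\rangle .
\tag{A1}
$$

In particular, $\nabla h$ is $L_h$-Lipschitz exactly when all eigenvalues of $H$ lie in $[0,L_h]$.

**Proof of Lemma 1.** The claim for $h$ was just noted. The Hessians of $P^{k+1}$ and $Q^{k+1}$ are

$$
\nabla^2_{ZZ}f(A^{k+1},\cdot\,,q^k)+\lambda\,\mathrm{Id}
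\qquad\text{and}\qquad
\nabla^2_{qq}f(A^{k+1},Z^{k+1},\cdot\,).
$$

They do not involve $B^k$ or $\Lambda^k$. The second derivatives of $f$ are continuous, hence bounded, on the compact set $\mathcal S_0\times\mathcal S_1\times(\mathcal S_2\cup\{q^0\})$. So the two Hessians are bounded on $\mathcal S_1$ and $\mathcal S_2$ respectively, uniformly in $k$. These sets are convex, and the mean value inequality gives the claim. ∎

**Proof of Theorem 1.** Let $K=\lambda I-H$. Every eigenvalue $\mu$ of $H$ satisfies $0\le\mu\le L_h<\lambda$. The symmetric matrices $K$ and $HK$ have eigenvalues $\lambda-\mu$ and $\mu(\lambda-\mu)$, so

$$
K\succeq(\lambda-L_h)I,\qquad HK\succeq0 .
\tag{A2}
$$

For $k\ge1$ we have $(A^k,Z^k,q^k)\in\mathcal S$, so $\mathcal L^k$ is finite. Since $\mathcal L^0=+\infty$, parts (1) and (2) hold at $k=0$. From now on let $k\ge1$.

The optimality condition for $B^k$ is $\nabla h(B^k)+\Lambda^{k-1}+\lambda(B^k-Z^k)=0$, that is,

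$$
\Lambda^k=-\nabla h(B^k).
\tag{A3}
$$

Insert this into $\mathcal L_\lambda$ and use (A1). For every $(A,Z,q)\in\mathcal S$, we get

$$
\mathcal L_\lambda(A,Z,q,B^k,\Lambda^k)=F(A,Z,q)+\tfrac12\|B^k-Z\|_K^2 .
\tag{A4}
$$

*Part (1).* By (A4), $\mathcal L^k\ge\min_{\mathcal S}F$. The minimum is finite because $F$ is continuous and $\mathcal S$ is compact.

*Part (2).* Put $\mathcal L^{k+1/2}=\mathcal L_\lambda(A^{k+1},Z^{k+1},q^{k+1},B^k,\Lambda^k)$. The update of $A$ does not increase $\mathcal L_\lambda$. The updates of $Z$ and $q$ are projected gradient steps for $P^{k+1}$ and $Q^{k+1}$. On the feasible set, each of these functions equals $\mathcal L_\lambda$ up to terms that do not depend on the block being updated. Lemma 2 below therefore gives

$$
\mathcal L^k-\mathcal L^{k+1/2}\ge\Big(\frac1{\eta_z}-\frac{\hat L_Z}2\Big)\|Z^{k+1}-Z^k\|^2+\Big(\frac1{\eta_q}-\frac{\hat L_q}2\Big)\|q^{k+1}-q^k\|^2 .
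\tag{A5}
$$

Now put $D=B^k-B^{k+1}$ and $R=B^{k+1}-Z^{k+1}$. By (1), (A3) and (A1),

$$
\lambda R=\Lambda^{k+1}-\Lambda^k=HD .
$$

Apply (A4) with the indices $k$ and $k+1$, both at the point $(A^{k+1},Z^{k+1},q^{k+1})$. The terms in $F$ cancel, and (A2) yields

$$
\begin{aligned}
\mathcal L^{k+1/2}-\mathcal L^{k+1}
&=\tfrac12\|R+D\|_K^2-\tfrac12\|R\|_K^2\\
&=\tfrac12\|D\|_K^2+\tfrac1\lambda\langle D,HKD\rangle
\;\ge\;\tfrac{\lambda-L_h}{2}\|D\|^2 .
\end{aligned}
\tag{A6}
$$

Adding (A5) and (A6) proves (2).

*Part (3).* Sum (2) over $k\ge1$. By part (1), the sum of the right-hand sides is at most $\mathcal L^1-\min_{\mathcal S}F<\infty$. Hence the increments of $B$, $q$ and $Z$ tend to zero, and so does $\Lambda^{k+1}-\Lambda^k=H(B^k-B^{k+1})$. ∎

The remaining lemma is standard; see, for example, [9, Chapter 10].

**Lemma 2.** *Let $\Omega$ be a closed convex set. Let $u$ be continuously differentiable near $\Omega$, with $\nabla u$ being $L$-Lipschitz on $\Omega$. If $x\in\Omega$, $\eta>0$ and $x^+=\Pi_\Omega(x-\eta\nabla u(x))$, then*

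$$
u(x)-u(x^+)\ge\Big(\frac1\eta-\frac L2\Big)\|x^+-x\|^2 .
$$

**Proof.** Put $d=x^+-x$. The projection satisfies $\langle x-\eta\nabla u(x)-x^+,\,x-x^+\rangle\le0$, which is the inequality $\langle\nabla u(x),d\rangle\le-\|d\|^2/\eta$. The segment from $x$ to $x^+$ lies in $\Omega$, so

$$
u(x^+)-u(x)=\int_0^1\langle\nabla u(x+td),d\rangle\,dt\le\langle\nabla u(x),d\rangle+\frac L2\|d\|^2\le-\Big(\frac1\eta-\frac L2\Big)\|d\|^2 .\qquad ∎
$$
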